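\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\primal}{\mathcal{P}}
\newcommand{\dual}{\mathcal{D}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title[SDP and zero-sum games without solution bounds]{The equivalence of semidefinite programs and zero-sum games without constraint qualifications or solution bounds}
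\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dantzig (1951), Adler (2013) and von Stengel (2024) reduced linear programs to zero-sum matrix games. Elliott, Ickstadt, Theobald and Tsigaridas (2026) extended this reduction to semidefinite programs and semidefinite games. Their theorem assumes a constraint qualification, and their game contains a bound on the solutions that has to be known in advance.

We remove both requirements. Every primal-dual pair of semidefinite programs with real data reduces to a single zero-sum semidefinite game of polynomial size whose payoffs are affine functions of the normalized data. For each of the two programs, any equilibrium decides feasibility and attainment, gives the optimal value, and gives an optimal solution of maximal rank if there is one. The proof combines
(i)~a chain of approximate solutions in which the error of one stage sets the scale of the next;
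(ii)~a bound on the length of this chain that is independent of the data; and
(iii)~Ramana's exact duality.
For linear programs, the method gives a single matrix game that needs no solution bound. Its number of stages is optimal up to a logarithmic factor for square constraint matrices.
\end{abstract}

\maketitle

\section{Introduction}

A semidefinite program (SDP) can behave in ways that a linear program (LP) cannot. Its optimal value may be unattained or differ from that of its dual, and it may be infeasible without having a Farkas certificate. A zero-sum game with compact convex strategy sets and bilinear payoff always has a value and optimal strategies. It is therefore not clear whether one game can carry the solution of an arbitrary SDP.

For LPs, the question goes back to Dantzig~\cite{dantzig}, whose game solves the program except in one degenerate case. Adler~\cite{adler}, Brooks and Reny~\cite{br} and von Stengel~\cite{vs} covered this case by games that contain a sufficiently large constant $M$. The most recent account is by Adler and von Stengel~\cite{avs}. For rational data, $M$ is obtained from the bitsize of the input. For real data, they note that they know no strongly polynomial way to find $M$ without first resolving the LP \cite[Section~7.2]{avs}. They use instead up to $m+n$ adaptively chosen games for an LP with $m$ constraints and $n$ variables.

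Ickstadt, Theobald and Tsigaridas~\cite{itt} introduced semidefinite games and extended Dantzig's construction to them, together with its degenerate case. Dimou~\cite{dimou} studied a conic version. The strongest result for SDPs that we know is due to Elliott, Ickstadt, Theobald and Tsigaridas~\cite{eitt}, who generalize von Stengel's game. Their game returns an optimal pair if both optima are attained without a duality gap, and an unbounded direction if a strictly unbounded direction exists. The remaining cases are excluded by a constraint qualification. The game again depends on a solution bound $M$. An explicit $M$, with exponentially many bits, is derived in~\cite{eitt} for rational data, provided that an auxiliary program has an optimum that is isolated in its KKT system.

We show that neither the constraint qualification nor the solution bound is needed. Theorem~\ref{th:main} assigns one game of polynomial size to every pair of SDPs with real data. Each equilibrium solves both programs, also in the presence of a duality gap, an unattained value or weak infeasibility. Apart from one normalization, the construction only inserts the data into affine expressions that depend on the dimensions alone. The answer is read off by zero tests and divisions. For rational data, the game has polynomial bitsize.

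As a consequence, this information can be obtained from one SDP that is strictly feasible on both sides, see Corollary~\ref{co:summary}. Louren\c{c}o, Muramatsu and Tsuchiya~\cite{lmt} obtain it, along with approximate solutions in the unattained cases, from an adaptive sequence of such SDPs.

Theorem~\ref{th:lp} is the counterpart for LPs. It replaces the $m+n$ games of~\cite{avs} for real data by one matrix game. A strongly polynomial algorithm for LP has recently been claimed~\cite{oai}, which makes it relevant how much a reduction computes outside the game, see \cite[Section~7.1]{avs}. We do not use that algorithm. All entries of our payoff matrix are $0$, $\pm1$ or signed copies of the normalized input, except for one integer that depends only on the dimensions.

Two of our tools are well known. The degeneracies of SDP duality are handled by Ramana's exact dual~\cite{ramana}, and small numbers are produced by repeated squaring, as in Khachiyan's example (see~\cite{pk}). For rational data, repeated squaring makes a semidefinite feasibility problem bounded, see Bhardwaj, Chen and Narayanan~\cite[Lemma~7.2]{bcn}. This relies on a bound in terms of the bitsize. For real data, the size of the solutions is not even locally bounded.

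The new step is to let the game find the scale of the solution. The second player submits a sequence of approximate solutions of a homogenized system. A positive error in one stage forces a positive homogenizing coordinate in the next, and the last stage must have no error. Hence the first stage without error is a true solution. The main work is to show that such a sequence exists, with $d+1$ stages if the input consists of $d$ numbers.

After the background in Section~\ref{se:prelim}, we construct the game and prove the equivalence in Section~\ref{se:reduction}, using a bound on the length of the chain that is established in Section~\ref{se:length}. Linear programs are treated in Section~\ref{se:lp}. Section~\ref{se:examples} contains examples and a lower bound, and Section~\ref{se:outlook} lists open questions.

\section{Preliminaries}\label{se:prelim}

Let $\sym_n$ be the space of real symmetric $n\times n$ matrices with the inner product $\langle X,Y\rangle=\tr(XY)$, and let $\sym_n^+$ be its positive semidefinite cone. We write $[n]=\{1,\dots,n\}$, $\ones$ for the all-ones vector, $e_i$ for the unit vectors, and $\cC^*$ for the dual of a convex cone $\cC$. Recall that $\cC^{**}$ is the closure of $\cC$. The \emph{norm} $\|f\|$ of a polynomial $f$ is the sum of the absolute values of its coefficients. It is submultiplicative.

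\subsection{Semidefinite programming}

Let $m,n\ge1$, $A_1,\dots,A_m,C\in\sym_n$ and $b\in\R^m$. As in~\cite{eitt}, we consider the pair
\begin{align*}
\primal:\quad&\inf\{\langle C,X\rangle : \langle A_i,X\rangle\ge b_i\text{ for }i\in[m],\ X\succeq0\},\\
\dual:\quad&\sup\{b^Ty : \textstyle\sum_i y_iA_i\preceq C,\ y\ge0\}.
\end{align*}
An \emph{unbounded direction} for $\primal$ is a matrix $X\succeq0$ with $\langle A_i,X\rangle\ge0$ for all $i$ and $\langle C,X\rangle<0$. For $\dual$, it is a vector $y\ge0$ with $\sum_iy_iA_i\preceq0$ and $b^Ty>0$. Either one certifies that the other program is infeasible. The \emph{rank} of a feasible solution $y$ of $\dual$ is the number of its positive entries plus the rank of $C-\sum_iy_iA_i$.

We collect the $d=(m+1)\binom{n+1}{2}+m$ input numbers in a vector $\theta$. Dividing $\theta$ by a positive number rescales the optimal values. It does not change the feasible solutions, the optimal solutions or the unbounded directions. We therefore assume
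\[
\theta\in\Theta:=[-1,1]^d .
\]

\subsection{Semidefinite games}

In a \emph{zero-sum semidefinite game}~\cite{itt}, the two players choose positive semidefinite matrices $\bar X$ and $\bar Y$ of trace one and of prescribed orders. The second player pays the first an amount that is bilinear in $(\bar X,\bar Y)$. By the minimax theorem the game has a value, and its equilibria are the pairs of optimal strategies. Matrix games are the special case in which only the diagonal entries matter.

The \emph{game of a system} of homogeneous linear inequalities $\ell_1(\bar Y)\le0,\dots,\ell_a(\bar Y)\le0$ is the game with payoff $\sum_i\bar X_{ii}\,\ell_i(\bar Y)$. An equation counts as two opposite inequalities.

\begin{lemma}\label{le:game}
Assume that the system has a nonzero solution $\bar Y\succeq0$, and that no $\bar Y\succeq0$ satisfies all inequalities strictly. Then its game has value zero, and the optimal strategies of the second player are the positive semidefinite solutions of trace one.
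\end{lemma}

\begin{proof}
A best response to $\bar Y$ earns $\max_i\ell_i(\bar Y)$. This number is nonnegative, and it is zero exactly for the solutions.
\end{proof}

\subsection{Exact duality}

Let $T:\sym_p\to\R^q$ be linear, with adjoint $T^*$, and set $\cK_T=\{Z\succeq0:TZ=0\}$. A \emph{Ramana sequence} for $T$ consists of $y_i\in\R^q$, $U_i,R_i\in\sym_p$ and $W_i\in\R^{p\times p}$ for $i\in[p]$ such that, with $W_0=0$,
\begin{equation}\label{eq:ramana}
T^*y_i=U_i+W_{i-1}+W_{i-1}^T,\qquad
\begin{pmatrix}U_i&W_i\\W_i^T&R_i\end{pmatrix}\succeq0\qquad(i\in[p]).
\end{equation}
The next lemma is a form of Ramana's theorem~\cite{ramana}. We include the proof by facial reduction, which follows the ideas of~\cite{rtw,lp}.

\begin{lemma}\label{le:ramana}
\begin{enumerate}
\item There are $Z\in\cK_T$ and a Ramana sequence with $Z+U_p\succeq I$. Every such $Z$ satisfies $\im Z'\subseteq\im Z$ for all $Z'\in\cK_T$.
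\item A matrix $G\in\sym_p$ lies in $\cK_T^*$ if and only if $G-T^*y-W_p-W_p^T\succeq0$ for some $y\in\R^q$ and some Ramana sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a Ramana sequence and $Z'\in\cK_T$. If $Z'W_{i-1}=0$, then $\langle U_i,Z'\rangle=0$ by~\eqref{eq:ramana}, and so $Z'U_i=0$. The block inequality implies $\im W_i\subseteq\im U_i$, which gives $Z'W_i=0$. By induction, $Z'U_p=Z'W_p=0$. This proves the ``if'' part of~(2). It also proves the second claim in~(1), because $ZU_p=0$ and $Z+U_p\succ0$ imply $\im Z=\ker U_p$.

For the other claims we use the following observation. Let $U\succeq0$, let $\Pi$ be the orthogonal projector onto $\ker U$, and let $Y\in\sym_p$ satisfy $\Pi Y\Pi=0$. Then $W=\frac12(I-\Pi)Y(I+\Pi)$ satisfies $\im W\subseteq\im U$, and
\begin{equation}\label{eq:tangent}
Y=W+W^T,\qquad\begin{pmatrix}U&W\\W^T&W^TU^+W\end{pmatrix}\succeq0,
\end{equation}
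where $U^+$ is the pseudoinverse.

Start with $U_0=0$, and let $\Pi_i$ denote the projector onto $\ker U_i$. For $i\in[p]$, choose $y_i$ such that $\Pi_{i-1}(T^*y_i)\Pi_{i-1}$ is positive semidefinite, and nonzero if possible. Set
\[
U_i=\Pi_{i-1}(T^*y_i)\Pi_{i-1}+I-\Pi_{i-1}.
\]
Applying~\eqref{eq:tangent} to $U_{i-1}$ and $Y=T^*y_i-U_i$ defines $W_{i-1}$ and $R_{i-1}$. With $W_p=R_p=0$ we obtain a Ramana sequence.

The kernel shrinks strictly whenever a nonzero choice is possible, and otherwise it stays the same. Hence, for $V=\ker U_p$, the linear space $\{\Pi_p(T^*y)\Pi_p:y\in\R^q\}$ of symmetric operators on $V$ contains no nonzero positive semidefinite element. By separation, its orthogonal complement contains an operator that is positive definite on $V$. This is a matrix $Z\in\cK_T$ with $\im Z=V$. Thus $Z+U_p\succ0$, and scaling proves~(1).

Finally, let $G\in\cK_T^*$. Minimizing $\langle G,\cdot\rangle$ over the elements of $\cK_T$ with image in $V$ is a strictly feasible SDP on $V$ with value zero. Its dual is therefore feasible, that is, $\Pi_pG'\Pi_p\succeq0$ for some $G'=G-T^*y$. It remains to redefine $W_p$ and $R_p$ by applying~\eqref{eq:tangent} to $U_p$ and $Y=G'-\Pi_pG'\Pi_p$.
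\end{proof}

\section{The reduction of arbitrary semidefinite programs to a single game}\label{se:reduction}

Our main result makes no assumption on the pair $(\primal,\dual)$.

\begin{thm}[Equivalence theorem]\label{th:main}
For all $m,n\ge1$ there is a family of zero-sum semidefinite games $G(\theta)$, $\theta\in\Theta$, on fixed strategy spaces, with the following properties. The entries of the payoff tensor are affine functions of $\theta$ with integer coefficients, and these functions can be listed in time polynomial in $m+n$. Each game $G(\theta)$ has value zero. Every optimal strategy of the second player determines, for each of the programs $\primal$ and $\dual$ with data $\theta$,
\begin{enumerate}
\item whether it is feasible, and if so a feasible solution of maximal rank;
\item its optimal value in $\R\cup\{\pm\infty\}$;
\item whether this value is attained, and if so an optimal solution of maximal rank;
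\item whether it has an unbounded direction, and if so such a direction.
\end{enumerate}
The recovery tests at most $d+8$ diagonal entries of the strategy for being zero. All numbers that it returns are quotients of linear forms in the strategy.
\end{thm}

We first construct a game for any family of feasibility problems that is solvable for all values of the data. Then we encode (1)--(4) in one such family.

\begin{definition}\label{de:system}
A \emph{parametric system} of order $p$ is a tuple $F=(F_1,\dots,F_q)$ of symmetric $p\times p$ matrices whose entries are polynomials of degree at most one in $\Z[\theta_1,\dots,\theta_d]$. Its \emph{height} $h$ is the sum of the norms of all these entries. We write $F(\theta)Z=(\langle F_i(\theta),Z\rangle)_{i\in[q]}$. The system is \emph{always solvable} if for every $\theta\in\Theta$ there is a matrix $Z$ with
\begin{equation}\label{eq:system}
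F(\theta)Z=e_1,\qquad Z\succeq0 .
\end{equation}
\end{definition}

Here $d\ge1$ may be arbitrary. Given $F$, put $N=d+1$ and let $K$ be the least integer with
\begin{equation}\label{eq:K}
K\ge N(p^2+q+4),\qquad 2^K\ge N^2(p^3+p+q+h+8)^2 .
\end{equation}

\begin{definition}\label{de:chain}
Let $\bar Y$ be a symmetric matrix with the diagonal blocks
\[
s,\ \varepsilon_1,\dots,\varepsilon_{N-1}\in\R,\qquad Z_j\in\sym_p,\qquad B_{jk}\in\sym_2\qquad(j\in[N],\ k\in[8K]).
\]
Set $\varepsilon_0=s/2$ and $\varepsilon_N=0$. Denote the lower right entry of $B_{jk}$ by $\beta_{jk}$, and set $\beta_{j0}=\varepsilon_{j-1}$ and $\mu_j=\beta_{j,8K}$. The \emph{chained game} $\Gamma_F(\theta)$ is the game of the system
\begin{align}
&B_{jk}=\begin{pmatrix}s&\beta_{j,k-1}\\\beta_{j,k-1}&\beta_{jk}\end{pmatrix}&&(j\in[N],\ k\in[8K]),\label{eq:c1}\\
&-\varepsilon_j\ones\le F(\theta)Z_j-\mu_je_1\le\varepsilon_j\ones&&(j\in[N]),\label{eq:c2}\\
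&\tr(\bar Y)\le(16K+2)N\,s.\label{eq:c3}
\end{align}
\end{definition}

We call $\mu_j$ the \emph{scale} and $\varepsilon_j$ the \emph{error} of stage $j$. Inequality~\eqref{eq:c3} has the role of the additional row in~\cite{vs,eitt}, but its coefficient does not depend on $\theta$.

\begin{thm}[Chain theorem]\label{th:chain}
Let $F$ be always solvable and $\theta\in\Theta$. Then $\Gamma_F(\theta)$ has value zero. For any optimal strategy of the second player, let $j\in[N]$ be the first index with $\varepsilon_j=0$. Then $\mu_j>0$, and $Z_j/\mu_j$ solves~\eqref{eq:system}.
\end{thm}

The mechanism is already visible for one parameter.

\begin{example}\label{ex:one}
Consider $u+\theta(x-x')=1$ and $\theta u=0$ in the variables $u,x,x'\ge0$. For $\theta=0$, a solution is $u=1$, $x=x'=0$. For $\theta\ne0$, solutions exist and satisfy $x-x'=1/\theta$. So the system is always solvable, but no solution bound is valid throughout a neighborhood of zero.

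Normalize $s=1$. In the first stage, the second player can take $u=\mu_1$ and $x=x'=0$, as if $\theta$ were zero. The error $\varepsilon_1=|\theta|\mu_1$ vanishes if this guess is correct. Otherwise it allows a scale $0<\mu_2\le|\theta|$, and at this scale the exact solution has $|x-x'|\le1$.
\end{example}

To treat the general case, define the \emph{residual} at scale $\mu\ge0$ by
\begin{equation}\label{eq:r}
r(\theta,\mu)=\min\{\|\mu e_1-F(\theta)Z\|_2 : Z\succeq0,\ \tr(Z)\le1\}.
\end{equation}
This function is continuous, and the choice $Z=0$ shows $0\le r(\theta,\mu)\le\mu$. The following statement is proved in Section~\ref{se:length}.

\begin{prop}\label{pr:length}
Let $F$ be always solvable, $\theta\in\Theta$ and $L=16^K$. Define $\varepsilon_0=1/2$ and
\[
\mu_j=\varepsilon_{j-1}^{L^2},\qquad\varepsilon_j=r(\theta,\mu_j)\qquad(j\in[N]).
\]
Then $\varepsilon_N=0$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
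Take $s=1$, the numbers $\varepsilon_j$ from Proposition~\ref{pr:length}, and $\beta_{jk}=\varepsilon_{j-1}^{2^k}$. Since $2^{8K}=L^2$, the two definitions of $\mu_j$ agree. Let $Z_j$ attain the minimum in~\eqref{eq:r} for $\mu_j$. The resulting block diagonal matrix is positive semidefinite and satisfies~\eqref{eq:c1} and~\eqref{eq:c2}. All $\varepsilon_j$ and $\beta_{jk}$ lie in $[0,1]$, so its trace is at most $1+(N-1)+N+16KN$. This gives~\eqref{eq:c3}. As the system contains equations, it cannot be satisfied strictly, and Lemma~\ref{le:game} applies.

Now take any optimal strategy of the second player. It solves the system and has trace one, so $s>0$ by~\eqref{eq:c3}. Thus $\varepsilon_0>0=\varepsilon_N$. The index $j$ therefore exists, and $\varepsilon_{j-1}>0$. From $B_{jk}\succeq0$ we get $s\beta_{jk}\ge\beta_{j,k-1}^2$ for all $k$, and hence $\mu_j>0$. Finally, \eqref{eq:c2} reads $F(\theta)Z_j=\mu_je_1$.
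\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We repeatedly use the following conversion. Consider homogeneous linear equations and linear matrix inequalities whose coefficients are integer affine functions of $\theta$. Introduce slack variables, split free variables into differences of nonnegative ones, and regard all variables as diagonal blocks of one matrix $Z\succeq0$. The other entries of $Z$ do not occur in the equations. After doubling equations where necessary, the conditions take the form $Z\in\cK_{T(\theta)}$ for a parametric system $T$.

\smallskip
\emph{Step 1: a planar cone.}
Write each of the two programs as
\[
v=\inf\{\langle\hat C,\hat X\rangle:\cA\hat X=\hat b,\ \hat X\succeq0\}.
\]
For $\primal$, the diagonal blocks of $\hat X$ are $X$ and the $m$ slacks. For $\dual$, they are $y_1,\dots,y_m$ and the slack matrix, and the objective is $-b^Ty$. Define
\[
\cC=\{(t,\gamma): t\ge0,\ \cA\hat X=t\hat b\text{ and }\langle\hat C,\hat X\rangle\le\gamma\text{ for some }\hat X\succeq0\}.
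\]
If the program is feasible, then for every $\gamma\in\R$ we claim
\begin{equation}\label{eq:value}
(1,\gamma)\in\cC^{**}\iff\gamma\ge v,\qquad(-\gamma,1)\in\cC^*\iff\gamma\le v .
\end{equation}
Indeed, all $(t,\gamma')\in\cC$ with $t>0$ satisfy $\gamma'/t\ge v$, and $(1,\gamma')\in\cC$ whenever $\gamma'>v$. By feasibility, the points with $t>0$ are dense in $\cC$. These facts imply both equivalences.

By the conversion, $\cC=\{(\langle G_1,Z\rangle,\langle G_2,Z\rangle):Z\in\cK_{T'(\theta)}\}$ for a parametric system $T'$ and constant diagonal matrices $G_1,G_2$ with entries $0,\pm1$. A vector $u$ lies in $\cC^*$ if and only if $u_1G_1+u_2G_2\in\cK_{T'(\theta)}^*$. By Lemma~\ref{le:ramana}(2) and the conversion, $\cC^*$ has a description of the same kind. Repeating the argument, so does $\cC^{**}$. These descriptions are valid for all $\theta$.

\smallskip
\emph{Step 2: four homogeneous systems.}
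Consider the following systems. Each has its own variables $t\ge0$, $\hat X\succeq0$ and $\gamma\in\R$, as well as the auxiliary variables from Step~1.
\[
\begin{array}{ll}
(S_1)&\cA\hat X=t\hat b;\\
(S_2)&(t,\gamma)\in\cC^{**},\quad(-\gamma,t)\in\cC^*;\\
(S_3)&\cA\hat X=t\hat b,\quad\langle\hat C,\hat X\rangle=\gamma,\quad(-\gamma,t)\in\cC^*;\\
(S_4)&\cA\hat X=0,\quad\langle\hat C,\hat X\rangle=-t.
\end{array}
\]
We look at their solutions with $t>0$. In $(S_1)$, the matrices $\hat X/t$ are exactly the feasible solutions. In $(S_4)$, the matrices $\hat X$ give exactly the unbounded directions. Suppose that the program is feasible. By~\eqref{eq:value}, system $(S_2)$ has a solution with $t>0$ if and only if $v>-\infty$, and then $\gamma/t=v$. Likewise, the matrices $\hat X/t$ in $(S_3)$ are exactly the optimal solutions.

Combine the four systems for $\primal$ and the four for $\dual$ into one parametric system $T$, say of order $p'$. Suppose that $Z\in\cK_{T(\theta)}$ satisfies $\im Z'\subseteq\im Z$ for all $Z'\in\cK_{T(\theta)}$. Then every such $Z'$ satisfies $Z'\preceq cZ$ for some $c>0$, and this inequality passes to diagonal blocks. A solution of one of the eight systems extends by zero to the others. Consequently, each of the eight entries $t$ of $Z$ is positive if and only if its system has a solution with $t>0$, and every diagonal block of $Z$ has the largest possible rank. So $Z$ yields (1)--(4) after eight zero tests.

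\smallskip
\emph{Step 3: an always solvable system.}
Consider the conditions
\[
\tau=1,\qquad Z\in\cK_{T(\theta)},\qquad Z+U_{p'}\succeq\tau I,
\]
where $\tau\ge0$, $Z$ and a Ramana sequence for $T(\theta)$ are the variables. Only the first condition is inhomogeneous, so the conversion brings them into the form~\eqref{eq:system} for a parametric system $F$. By Lemma~\ref{le:ramana}(1), $F$ is always solvable, and every solution contains a matrix $Z$ as required in Step~2.

Let $G(\theta)$ be $\Gamma_F(\theta)$ with all payoffs doubled, so that the coefficients are integers. By Theorem~\ref{th:chain}, its value is zero, and testing $\varepsilon_1,\dots,\varepsilon_d$ locates a solution of~\eqref{eq:system} in any optimal strategy.

Each use of Lemma~\ref{le:ramana} increases the order, the number of equations and the height polynomially, and these uses are nested at most three deep. Hence $p$, $q$, $h$ and $K$ are polynomial in $m+n$, and the game can be listed in polynomial time.
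\end{proof}

\begin{rem}
The negative answers come with certificates. The strategy contains the Ramana sequence from Step~3, which proves that $\im Z$ is maximal. It is verified by linear equations and tests for positive semidefiniteness.
\end{rem}

\begin{cor}[Unconditional equivalence]\label{co:summary}
\begin{enumerate}
\item Solving a pair of SDPs with real data, in the sense of Theorem~\ref{th:main}, and finding an equilibrium of a zero-sum semidefinite game reduce to each other. Each reduction uses one instance of the other problem and polynomially many arithmetic operations and comparisons.
\item The information in Theorem~\ref{th:main} can be read from any optimal solution of a single SDP of polynomial size that is strictly feasible and has a strictly feasible dual.
\end{enumerate}
\end{cor}

\begin{proof}
The optimal strategies of the two players are the optimal solutions of an explicit primal-dual pair of SDPs \cite[Section~4]{itt}. With Theorem~\ref{th:main}, this gives~(1).

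For~(2), let $\langle H_i,\cdot\rangle$ be the linear forms that define $G(\theta)$. Since the value is zero, the optimal strategies of the second player are the optimal $\bar Y$ in
\[
\min\{w:\langle H_i,\bar Y\rangle\le w\text{ for all }i,\ \tr(\bar Y)=1,\ \bar Y\succeq0,\ w\ge0\}.
\]
A multiple of $I$ and a large $w$ are strictly feasible. The dual constraints are $\sum_i\xi_iH_i\succeq\eta I$, $\xi\ge0$ and $\ones^T\xi\le1$. They hold strictly for small $\xi>0$ and $\eta=-1$.
\end{proof}

\section{A bound on the length of the chain}\label{se:length}

In this section we prove Proposition~\ref{pr:length}. Fix an always solvable system $F$, and let $N$, $K$ and $L$ be as above. We write points of $\R^{2N}$ as $\rho=(\rho_1,\dots,\rho_{2N})=(\mu_1,\sigma_1,\dots,\mu_N,\sigma_N)$, and we put $\rho_0=\sigma_0=1/2$. Define
\begin{align*}
\Omega&=\{\rho\in[0,1]^{2N}:\text{some }\theta\in\Theta\text{ has }r(\theta,\mu_j)\ge\sigma_j\text{ for all }j\in[N]\},\\
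\cR&=\{\rho\in\R^{2N}:0<\rho_i\le\rho_{i-1}^L\text{ for all }i\in[2N]\}.
\end{align*}
A chain with $\varepsilon_N>0$ would give a point of $\cR\cap\Omega$. We show by a dimension argument that some point of $\cR$ lies outside $\Omega$. We then show by elimination that $\cR$ does not cross the boundary of $\Omega$.

We need three standard facts on semialgebraic sets \cite[Chapters~3 and~4]{vdd}. The domain of a semialgebraic function has a finite semialgebraic partition such that the function is continuous on each part. A nonempty semialgebraic set $S$ satisfies $\dim\overline S=\dim S$. It also satisfies $\dim(\overline S\setminus S)<\dim S$.

\begin{lemma}\label{le:point}
The set $\cR$ is not contained in $\Omega$.
\end{lemma}

\begin{proof}
Let $M(\theta)$ be the least trace of a solution of~\eqref{eq:system}. This is a finite semialgebraic function on $\Theta$. Scaling a solution shows that $r(\theta,\mu)=0$ whenever $\mu M(\theta)\le1$.

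There are compact semialgebraic sets $\Theta=\Theta_N\supseteq\dots\supseteq\Theta_0=\emptyset$ such that $\dim\Theta_j\le j-1$ and the restriction of $M$ to $\Theta_j\setminus\Theta_{j-1}$ is continuous. Namely, given $\Theta_j$, partition it into finitely many semialgebraic parts $S$ on which $M$ is continuous. Let $\Theta_{j-1}$ be the closure of the union of the sets $\overline S\setminus S$. A point of $\Theta_j\setminus\Theta_{j-1}$ lies in the closure of no part other than its own, which gives the continuity.

We choose $\mu_1,\sigma_1,\mu_2,\dots$ successively such that the compact sets
\[
E_j=\{\theta\in\Theta:r(\theta,\mu_i)\ge\sigma_i\text{ for all }i\in[j]\}
\]
satisfy $E_j\cap\Theta_j=\emptyset$. This holds for $j=0$. If it holds for $j-1$, then $E_{j-1}\cap\Theta_j$ is a compact subset of $\Theta_j\setminus\Theta_{j-1}$, so $M$ is bounded on it. Choose $0<\mu_j\le\sigma_{j-1}^L$ so small that $r(\cdot,\mu_j)$ vanishes on this set, and put $\sigma_j=\mu_j^L$. Then $E_j\cap\Theta_j=\emptyset$.

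In the end $E_N=\emptyset$, so the chosen point lies in $\cR\setminus\Omega$.
\end{proof}

The next proof uses the deformation technique of the critical point method, see~\cite{bpr,jpt}. We carry it out in order to obtain explicit constants.

\begin{lemma}\label{le:boundary}
The set $\Omega$ is closed. There is a nonzero $Q\in\Z[\rho]$ with
\begin{equation}\label{eq:Q}
\deg Q+\log_2\|Q\|<L
\end{equation}
such that every $\rho\in\Omega$ with $Q(\rho)\ne0$ is an interior point of $\Omega$ relative to $[0,1]^{2N}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a quartic description.}
The minimax theorem, applied to~\eqref{eq:r}, gives
\[
r(\theta,\mu)=\max_{\|y\|_2\le1}\Big(\mu y_1-\max\big\{0,\lambda_{\max}\big(\textstyle\sum_iy_iF_i(\theta)\big)\big\}\Big).
\]
Hence $r(\theta,\mu)\ge\sigma$ if and only if there are $y\in\R^q$, $a,w\in\R$ and $V\in\R^{p\times p}$ with
\[
y^Ty+a^2-1=0,\qquad\mu y_1-\sigma-w^2=0,\qquad w^2I-\sum_iy_iF_i(\theta)-VV^T=0 .
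\]
Take one copy of these equations, with its own $y,a,w,V$, for each pair $(\mu_j,\sigma_j)$. Add the equations $\theta_i^2+u_i^2-1=0$ for $i\in[d]$. Let $x$ denote all variables other than $\rho$, and let $\Phi(x,\rho)$ be the sum of the squares of all scalar left-hand sides. Then $\Phi$ is an integer polynomial of degree at most four.

There are $2d+N(p^2+q+2)\le K$ variables in $x$. The norms of the left-hand sides sum to at most $3d+N\big((q+2)+3+(p+h+p^3)\big)$. So~\eqref{eq:K} gives $\|\Phi\|\le H:=2^K$.

For $\rho\in[0,1]^{2N}$, the inequality $\Phi\le1$ bounds first $\theta,u,y,a$, then $w$, and then $V$, uniformly in $\rho$. Therefore $\Omega$ is the projection of a compact set, and
\[
\Omega=\{\rho\in[0,1]^{2N}:\varphi(\rho)=0\},\qquad\text{where }\varphi(\rho)=\inf_x\Phi(x,\rho).
\]
From now on we assume $x\in\R^K$, by adding variables that do not occur in $\Phi$.

\smallskip
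\emph{Step 2: an equation for $\varphi$.}
Fix $\rho$. For $\lambda>0$, let $x_\lambda$ minimize the coercive function $6\lambda\Phi(x,\rho)+\sum_ix_i^6$. For every $x$ we have $\Phi(x_\lambda,\rho)\le\Phi(x,\rho)+\sum_ix_i^6/(6\lambda)$. Thus $\Phi(x_\lambda,\rho)\to\varphi(\rho)$ as $\lambda\to\infty$. Moreover, $x_\lambda$ satisfies
\begin{equation}\label{eq:critical}
x_i^5=-\lambda\,\frac{\partial\Phi}{\partial x_i}(x,\rho)\qquad(i\in[K]).
\end{equation}

Now regard $\lambda$ and $\rho$ as indeterminates. For $\alpha\in\{0,\dots,4\}^K$, we rewrite $x^\alpha\Phi$ in rounds. In one round, we apply~\eqref{eq:critical} once to every term that is divisible by some $x_i^5$. This lowers the $x$-degree of these terms by at least two and raises their $\rho$-degree by at most three. The norm of the polynomial grows by a factor of at most $4H$. The initial $x$-degree is at most $4K+4$, so no such term is left after $2K$ rounds. On the solutions of~\eqref{eq:critical} we obtain
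\[
x^\alpha\Phi=\sum_{\alpha'\in\{0,\dots,4\}^K}J_{\alpha\alpha'}(\lambda,\rho)\,x^{\alpha'},
\]
where the $J_{\alpha\alpha'}$ are integer polynomials of $\rho$-degree at most $6K+4$ and $\sum_{\alpha'}\|J_{\alpha\alpha'}\|\le H(4H)^{2K}$.

Let $\chi(\lambda,\rho,\zeta)=\det(\zeta I-J)$. This is a nonzero integer polynomial. The matrix $J$ has order $5^K$, and the norm of a determinant is at most the product of the row sums of the norms. Hence
\begin{equation}\label{eq:chi}
\deg_\rho\chi\le5^K(6K+4),\qquad\|\chi\|\le(4H)^{(2K+1)5^K}.
\end{equation}
The vector $(x_\lambda^\alpha)_\alpha$ has an entry equal to one, and it is an eigenvector of $J$ with eigenvalue $\Phi(x_\lambda,\rho)$. So $\chi(\lambda,\rho,\Phi(x_\lambda,\rho))=0$. Let $\chi_0(\rho,\zeta)$ be the leading coefficient of $\chi$ with respect to $\lambda$. Dividing by the leading power of $\lambda$ and passing to the limit gives
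\[
\chi_0(\rho,\varphi(\rho))=0\qquad\text{for all }\rho.
\]

\smallskip
\emph{Step 3: the polynomial $Q$.}
Write $\chi_0=\zeta^e\chi_1$, where $\zeta$ does not divide $\chi_1$, and set $Q(\rho)=\chi_1(\rho,0)$. Then $Q\ne0$, and $Q$ is the coefficient of a monomial in $\lambda,\zeta$ in $\chi$. By~\eqref{eq:chi} and $K\ge6$,
\[
\deg Q+\log_2\|Q\|\le5^K\big(6K+4+(2K+1)(K+2)\big)<16^K .
\]

Let $\rho^*\in\Omega$ with $Q(\rho^*)\ne0$, and choose $x^*$ with $\Phi(x^*,\rho^*)=0$. From $0\le\varphi(\rho)\le\Phi(x^*,\rho)$ we get $\varphi(\rho)\to0$ as $\rho\to\rho^*$. Hence $\chi_1(\rho,\varphi(\rho))\ne0$ near $\rho^*$. The identity $\varphi(\rho)^e\chi_1(\rho,\varphi(\rho))=0$ now forces $e\ge1$ and $\varphi=0$ near $\rho^*$.
\end{proof}

\begin{lemma}\label{le:dominant}
A nonzero polynomial $Q\in\Z[\rho]$ that satisfies~\eqref{eq:Q} has no zero in $\cR$.
\end{lemma}

\begin{proof}
Order exponent vectors by the last coordinate in which they differ, and let $\alpha$ be the least exponent that occurs in $Q$. Let $\alpha'$ be another exponent of $Q$, and let $i$ be the last index with $\alpha'_i\ne\alpha_i$. Then $\alpha_i'>\alpha_i$. For $\rho\in\cR$ the sequence $\rho_0,\rho_1,\dots$ is decreasing, so
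\[
\rho^{\alpha'}/\rho^\alpha\le\rho_i\,\rho_{i-1}^{-\deg Q}\le\rho_{i-1}^{L-\deg Q}\le2^{\deg Q-L}.
\]
The coefficient of $\rho^\alpha$ is a nonzero integer. Therefore $|Q(\rho)|\ge\rho^\alpha\big(1-\|Q\|\,2^{\deg Q-L}\big)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:length}]
The coordinates $\rho_i/\rho_{i-1}^L$ identify $\cR$ with $(0,1]^{2N}$, so $\cR$ is connected. By Lemmas~\ref{le:boundary} and~\ref{le:dominant}, the set $\cR\cap\Omega$ is closed and open in $\cR$. By Lemma~\ref{le:point}, it is empty.

Suppose that $\varepsilon_N>0$. Since $r(\theta,0)=0$, all $\varepsilon_j$ are positive, and $\varepsilon_j\le\mu_j\le1$. Set $\sigma_j=\varepsilon_j^L$ for $j\in[N]$. Then $\mu_1\le2^{-L}$, $\sigma_j\le\mu_j^L$ and $\mu_{j+1}=\sigma_j^L$, so $(\mu_1,\sigma_1,\dots,\mu_N,\sigma_N)\in\cR$. This point also lies in $\Omega$, because $r(\theta,\mu_j)=\varepsilon_j\ge\sigma_j$. This is a contradiction.
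\end{proof}

\section{The reduction of linear programs to a single matrix game}\label{se:lp}

Because of the blocks $B_{jk}$, the chained game is not a matrix game even if the input is an LP. We show that these blocks can be omitted for LPs, since the residual then decreases quadratically by itself.

Consider $\min\{c^Tx:Ax\ge b,\ x\ge0\}$ and its dual $\max\{b^Ty:A^Ty\le c,\ y\ge0\}$, where $A\in\R^{m\times n}$ and all input numbers lie in $[-1,1]$. In this section we set
\[
d=mn+m+n,\qquad p=m+n+1,\qquad\kappa=\lceil\log_2(d+1)\rceil,\qquad N=6d\kappa .
\]
Note that $3\le p\le d$ and $\kappa\ge2$. Dantzig's matrix is the skew-symmetric $p\times p$ matrix
\[
P=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}.
\]

\begin{definition}
The \emph{chained Dantzig game} is the matrix game of the following system in the nonnegative variables $\varepsilon_0,\dots,\varepsilon_{N-1}\in\R$ and $z_1,\dots,z_N\in\R^p$, where $\varepsilon_N=0$:
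\begin{align}
&Pz_j+\varepsilon_j\ones\ge0,\qquad z_j+Pz_j+\varepsilon_j\ones\ge\varepsilon_{j-1}\ones\qquad(j\in[N]),\label{eq:l1}\\
&\sum_{j=1}^N(\varepsilon_{j-1}+\ones^Tz_j)\le(8p^2+1)N\,\varepsilon_0 .\label{eq:l2}
\end{align}
\end{definition}

The payoff matrix has $2pN+1$ rows and $(p+1)N$ columns. Each stage relaxes Tucker's system $z\ge0$, $Pz\ge0$, $z+Pz>0$, see~\cite{tucker}. A game for one exact copy of this system, with a margin determined by $M$, appears in \cite[Remark~2]{avs}.

\begin{thm}[Equivalence theorem, linear case]\label{th:lp}
The chained Dantzig game has value zero. For any optimal strategy of the second player, let $j\in[N]$ be the first index with $\varepsilon_j=0$, and write $z_j=(y,x,t)$. If $t>0$, then $x/t$ and $y/t$ are strictly complementary optimal solutions. If $t=0$, then $x$ or $y$ is an unbounded direction.
\end{thm}

For $\mu\ge0$, we use the residual
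\begin{equation}\label{eq:rhat}
\begin{split}
\hat r(\mu)=\min\{\varepsilon\ge0:\ &z\ge0,\ \ones^Tz\le8p^2,\\
&Pz+\varepsilon\ones\ge0,\ z+Pz+\varepsilon\ones\ge\mu\ones\}.
\end{split}
\end{equation}

\begin{lemma}\label{le:quadratic}
We have $\hat r(\mu)\le\mu^2/8$ for all $\mu\ge0$.
\end{lemma}

\begin{proof}
The case $\mu=0$ is clear. Let $\delta=\mu/(8p)>0$ and $i\in[p]$. The matrix $P+\delta(\ones e_i^T-e_i\ones^T)$ is skew-symmetric. By the minimax theorem, some probability vector $z$ satisfies $Pz+\delta z_i\ones\ge\delta e_i$. Set $z^{(i)}=z$ if $z_i\le\delta$, and $z^{(i)}=(\delta/z_i)z$ otherwise. In both cases,
\[
\ones^Tz^{(i)}\le1,\qquad Pz^{(i)}+\delta^2\ones\ge0,\qquad z^{(i)}+Pz^{(i)}+\delta^2\ones\ge\delta e_i .
\]
Hence the vector $8p\sum_iz^{(i)}$ and $\varepsilon=8p^2\delta^2=\mu^2/8$ are feasible in~\eqref{eq:rhat}.
\end{proof}

The next lemma is a multiplicative analogue of a lemma of Goemans that is used to analyze the discrete Newton method, see~\cite{radzik,ggj}. Its proof is the usual pigeonhole argument for polynomial relations with small coefficients.

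\begin{lemma}\label{le:count}
For $j\in[N]$, let $f_j,g_j\in\Z[\theta_1,\dots,\theta_d]$ have norm at most $2^{d\kappa}$ and degree at most four in each variable. Then there is no $\theta\in\R^d$ at which all quotients $\alpha_j=f_j(\theta)/g_j(\theta)$ are defined and satisfy $0<\alpha_j\le\frac12\prod_{i<j}\alpha_i$.
\end{lemma}

\begin{proof}
Suppose that $\theta$ exists. For $I\subseteq[N]$, set
\[
\alpha_I=\prod_{j\in I}\alpha_j,\qquad f_I=\prod_{j\in I}f_j\prod_{j\notin I}g_j .
\]
Order the sets $I$ by $\sum_{j\in I}2^j$. The successor of a set arises by adding an element $j$ and removing $1,\dots,j-1$. This multiplies $\alpha_I$ by at most $1/2$. Each $\alpha_I$ thus exceeds the sum of all later ones, and the $2^{2^N}$ subfamilies of the $\alpha_I$ have distinct sums. Since $f_I(\theta)=\alpha_I\prod_jg_j(\theta)$, the subfamilies of the polynomials $f_I$ have distinct sums as well.

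Each of these sums is supported on the $(4N+1)^d$ monomials of degree at most $4N$ in every variable. Its coefficients are integers of absolute value at most $2^{N(d\kappa+1)}$, and there are at most $2^{N^2}$ such integers. It follows that $2^N\le N^2(4N+1)^d$.

On the other hand, $d<2^\kappa$ and $\kappa\ge2$ give $N<6\kappa2^\kappa\le2^{3\kappa}$ and $4N+1\le24\kappa2^\kappa\le2^{4\kappa}$. As $d\ge3$, we obtain $N^2(4N+1)^d<2^{6\kappa+4d\kappa}\le2^N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
Define $\varepsilon_0=1$ and $\varepsilon_j=\hat r(\varepsilon_{j-1})$. By Lemma~\ref{le:quadratic}, these numbers lie in $[0,1]$. We claim that $\varepsilon_N=0$. Otherwise all of them are positive.

Write the constraints of~\eqref{eq:rhat}, including the sign constraints, as $G\binom{z}{\varepsilon}\ge a+\mu a'$. The matrix $G$ has full column rank $p+1$. For $\mu=\varepsilon_{j-1}$, choose an optimal basic solution $\xi$ of the dual LP, with basis $B$, and put
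\[
\alpha_j=\xi^Ta'=e_{p+1}^TG_B^{-1}a'_B .
\]
The dual constraints do not depend on $\mu$. Hence $\hat r(\mu)\ge\varepsilon_j+\alpha_j(\mu-\varepsilon_{j-1})$ for all $\mu\ge0$. Taking $\mu=0$ gives $\varepsilon_j\le\alpha_j\varepsilon_{j-1}$. Taking $\mu=2\varepsilon_{j-1}$ and using Lemma~\ref{le:quadratic} gives $\alpha_j\le\varepsilon_{j-1}/2$. Together,
\[
0<\alpha_j\le\tfrac12\varepsilon_{j-1}\le\tfrac12\prod_{i<j}\alpha_i .
\]
By Cramer's rule, $\alpha_j$ is a quotient of two determinants of order $p+1$. Their entries are $0$, $\pm1$ or signed input numbers, and every input number occurs at most four times in $G$. As polynomials in the input, the determinants have degree at most four in each variable and norm at most $(p+1)!\le(d+1)^d\le2^{d\kappa}$. This contradicts Lemma~\ref{le:count} and proves the claim.

The numbers $\varepsilon_j$ and the corresponding minimizers $z_j$ in~\eqref{eq:rhat} therefore solve~\eqref{eq:l1} and~\eqref{eq:l2}. The inequalities $Pz_N\ge0$ cannot all be strict for any $z_N\ge0$, since $z_N^TPz_N=0$. By Lemma~\ref{le:game}, the value is zero and every optimal strategy of the second player solves the system.

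For such a strategy, \eqref{eq:l2} gives $\varepsilon_0>0$. At the first index $j$ with $\varepsilon_j=0$ we get $Pz_j\ge0$ and $z_j+Pz_j>0$, where
\[
Pz_j=(Ax-tb,\ tc-A^Ty,\ b^Ty-c^Tx).
\]
If $t>0$, then $x/t$ and $y/t$ are feasible, and they are optimal by weak duality. They are strictly complementary because $z_j+Pz_j>0$. If $t=0$, then $Ax\ge0$, $A^Ty\le0$ and $b^Ty>c^Tx$. So $c^Tx<0$ or $b^Ty>0$.
\end{proof}

\section{Examples and a lower bound}\label{se:examples}

We begin with pairs that violate the constraint qualification of~\cite{eitt}.

\begin{example}
The following pair is taken from~\cite{dimou}:
\begin{align*}
\primal:\quad&\inf\{X_{22}+X_{33}:X_{33}-2X_{12}\ge1,\ -X_{22}\ge0,\ X\in\sym_3^+\},\\
\dual:\quad&\sup\left\{y_1:\left(\begin{smallmatrix}0&y_1&0\\y_1&1+y_2&0\\0&0&1-y_1\end{smallmatrix}\right)\succeq0,\ y\ge0\right\}.
\end{align*}
It is used in \cite[Section~5]{eitt} as a case where the optimal solutions are not recovered. Feasibility forces $X_{12}=X_{22}=0$ and $y_1=0$, so the optimal values are $1$ and $0$. Every equilibrium of $G(\theta)$ returns both values, a primal optimum of rank two, and a dual optimum $(0,y_2)$ with $y_2>0$.
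\end{example}

\begin{example}
The program $\inf\{X_{11}:2X_{12}\ge1,\ X\in\sym_2^+\}$ has the unattained value zero. In the recovered matrix, $t$ is positive in $(S_1)$ and $(S_2)$, where $\gamma=0$, and it is zero in $(S_3)$ and $(S_4)$.

The program $\inf\{-2X_{12}:-X_{11}\ge-1,\ X\in\sym_2^+\}$ has value $-\infty$, although it has no unbounded direction. Here $t$ is positive only in $(S_1)$.
\end{example}

In~\cite{vs,eitt}, the sign of the game value tells whether an optimal pair without duality gap exists. Our games always have value zero, and the answer depends on many signs. The next result shows that many signs are needed whenever the payoffs depend continuously on the data, already for LPs with objective zero.

\begin{prop}\label{pr:lower}
Let $k\ge1$ and $m,n\ge2k+2$. Consider zero-sum semidefinite games on fixed strategy spaces whose payoffs depend continuously on $(A,b)\in[-1,1]^{m\times n}\times[-1,1]^m$. Let $g_1,\dots,g_R$ be continuous real functions of $(A,b,\bar X,\bar Y)$. Assume that their sign vector in $\{-,0,+\}^R$ at an arbitrary equilibrium determines whether $Ax\ge b$, $x\ge0$ is feasible. Then $R\ge2k^2$.
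\end{prop}

\begin{proof}
For parameters $U_{ij},V_{ij}\in[0,1]$ with $i,j\in[k]$, consider the following system in the nonnegative variables $x_1,\dots,x_k,w_0,\dots,w_k$. All sums run over $[k]$, and we pad the system with zero rows and columns.
\begin{align*}
&\sum_ix_i\ge1,&&x_i\le\sum_jU_{ij}w_j\quad(i\in[k]),\\
&\sum_jV_{kj}w_j\le0,&&\sum_iV_{ij}x_i\le V_{kj}w_0\quad(j\in[k]).
\end{align*}
Call $j\in[k]$ \emph{open} if $V_{kj}=0$. The system is feasible if and only if there is an index $i$ such that $U_{ij}>0$ for some open $j$ and $V_{ij}=0$ for all open $j$. For necessity, take $i$ with $x_i>0$. For sufficiency, take $x=e_i$, $w_j=1/U_{ij}$ and a large $w_0$, with the remaining variables zero.

List the parameters as
\[
U_{11},V_{11},U_{21},V_{21},\dots,U_{k1},V_{k1},U_{12},V_{12},\dots,U_{kk},V_{kk}.
\]
An instance has \emph{level} $\nu$ if exactly the first $\nu$ of them are positive. If the last positive parameter is $U_{ij}$, then $i$ satisfies the criterion above. If $\nu$ is even, then $U_{ij}>0$ always implies $V_{ij}>0$, and the criterion fails. So an instance of level $\nu$ is feasible if and only if $\nu$ is odd.

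We show by downward induction that every instance of level $\nu$ has an equilibrium at which at least $2k^2-\nu$ of the $g_i$ vanish. This is trivial for $\nu=2k^2$. An instance of level $\nu-1$ is a limit of instances of level $\nu$. Choose equilibria for these by the induction hypothesis. Passing to a subsequence, we may assume that the equilibria converge and have a common sign vector. Their limit is an equilibrium of the limit instance. Its sign vector is different, since the feasibility status is different. By continuity, zeros persist and a nonzero sign can only change to zero. Hence at least one more function vanishes. The case $\nu=0$ proves the claim.
\end{proof}

In a chain with $N$ stages, feasibility is determined by $2N-1$ signs: those of $\varepsilon_1,\dots,\varepsilon_{N-1}$ and of one entry $t$ in each stage. For LPs with $m=n$, every such chain therefore needs at least a constant times $n^2$ stages. Restricting the system $F$ in the proof of Theorem~\ref{th:main} to diagonal data gives a semidefinite game with $O(n^2)$ stages. The matrix game of Theorem~\ref{th:lp} has $O(n^2\log n)$ stages.

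\section{Outlook}\label{se:outlook}

The reductions in this paper concern exact equilibria. Their scales can be arbitrarily small, and we make no claim about approximate equilibria or about the complexity of finding exact ones. The size of the game in Theorem~\ref{th:main} is a polynomial of large degree, which we have not tried to minimize. It remains open whether the logarithmic factor in Theorem~\ref{th:lp} can be removed, and whether general SDPs need a number of stages of order $mn^2$.

\begin{thebibliography}{99}

\bibitem{adler} I.~Adler. The equivalence of linear programs and zero-sum games. \emph{Internat. J. Game Theory}, 42:165--177, 2013.

\bibitem{avs} I.~Adler and B.~von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

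\bibitem{bcn} A.~Bhardwaj, C.~Chen, and V.~Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

\bibitem{br} B.~Brooks and P.~J.~Reny. A canonical game, 75 years in the making, showing the equivalence of matrix games and linear programming. \emph{Econ. Theory Bull.}, 11:171--180, 2023.

\bibitem{dantzig} G.~B.~Dantzig. A proof of the equivalence of the programming problem and the game problem. In \emph{Activity Analysis of Production and Allocation}, pages 330--335. Wiley, 1951.

\bibitem{dimou} N.~Dimou. On the equivalence of zero-sum games and conic programs. arXiv:2302.03066.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{eitt} J.~Elliott, C.~Ickstadt, T.~Theobald, and E.~Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495, 2026.

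\bibitem{ggj} M.~X.~Goemans, S.~Gupta, and P.~Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In \emph{Proc. IPCO}, 2017.

\bibitem{itt} C.~Ickstadt, T.~Theobald, and E.~Tsigaridas. Semidefinite games. \emph{Internat. J. Game Theory}, 53, 2024. arXiv:2202.12035.

\bibitem{jpt} G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. \emph{SIAM J. Optim.}, 23:241--255, 2013.

\bibitem{lmt} B.~F.~Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya. Solving SDP completely with an interior point oracle. \emph{Optim. Methods Softw.}, 36, 2021. arXiv:1507.08065.

\bibitem{lp} B.~F.~Louren\c{c}o and G.~Pataki. A simplified treatment of Ramana's exact dual for semidefinite programming. \emph{Optim. Lett.}, 17, 2023.

\bibitem{oai} OpenAI. Strongly polynomial linear programming. Unreviewed preprint, November 2026, as cited in~\cite{avs}.

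\bibitem{pk} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{J. Global Optim.}, 10:351--365, 1997.

\bibitem{radzik} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, volume~1. Kluwer, 1998.

\bibitem{ramana} M.~V.~Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.}, 77:129--162, 1997.

\bibitem{rtw} M.~V.~Ramana, L.~Tun\c{c}el, and H.~Wolkowicz. Strong duality for semidefinite programming. \emph{SIAM J. Optim.}, 7:641--662, 1997.

\bibitem{vs} B.~von Stengel. Zero-sum games and linear programming duality. \emph{Math. Oper. Res.}, 49:1091--1108, 2024.

\bibitem{tucker} A.~W.~Tucker. Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}, pages 3--18. Princeton University Press, 1956.

\end{thebibliography}

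\end{document}
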